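# The Exact Complexity of Adam with a Constant Step Size on Sign-Consistent Non-Convex Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumder et al. give the rate $\mathcal O(T^{-1/4})$ for Adam with a constant step size on finite sums whose component gradients agree in sign. They assume bounded gradients and a momentum parameter that shrinks with the target accuracy, and they ask whether the rate can be tightened. We determine the worst-case complexity in this setting for every fixed $\beta_1,\beta_2\in[0,1)$. **(i)** An explicit step size, independent of the horizon, gives the rate $\mathcal O(T^{-1/2})$ and almost sure convergence of the gradients, with no gradient bound. **(ii)** We give one running-time bound in terms of the number of components, the variance and the size of the gradient entries. It also tolerates some disagreement in sign. **(iii)** We prove a matching lower bound for every constant step size. If only the variance is controlled, the exact exponent varies continuously with $(\beta_1,\beta_2)$.

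**Keywords:** Adam · step size · non-convex · convergence · lower bounds

## 1 Introduction

Training a model usually means minimising a non-convex average $\mathcal L(w)=\frac1n\sum_{j=1}^n\mathcal L_j(w)$ over $w\in\mathbb R^d$ using one component at a time. Adam [2] does this with moving averages of the sampled gradients and of their squares. We study the version analysed by Mazumder et al. [1].

> **Algorithm 1 (Adam).**
> **Input:** $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $\rho>0$, $w_1\in\mathbb R^d$. Set $m_0=v_0=0$.
> For $t=1,2,\dots$, pick an index $j_t$ and compute, coordinatewise,
> $$g_t=\nabla\mathcal L_{j_t}(w_t),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,$$
> $$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\alpha\,\frac{m_t}{\rho+\sqrt{v_t}}.$$

Unless we say otherwise, the indices are independent and uniform. With fixed $\beta_1,\beta_2$, Adam need not approach critical points [3, 11]. The positive results closest to ours fall into three groups.

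**(B1) Moment parameters tuned to the accuracy.** If $\beta_1$ or $\beta_2$ tends to one as the accuracy $\epsilon$ tends to zero, Adam needs about $\epsilon^{-4}$ steps under general noise [4–7]. Recent work in this regime treats weaker smoothness [8] and heavy tails [9]. These results do not give convergence for fixed $\beta_1,\beta_2$.

**(B2) Large $\beta_2$ and decaying steps.** Zhang et al. [10] obtain the rate $\mathcal O(\log T/\sqrt T)$ with fixed $\beta_1,\beta_2$ under strong growth. They require smooth components, steps proportional to $t^{-1/2}$, $\beta_1<\sqrt{\beta_2}$, and $\beta_2$ above a threshold that increases with $n$. Their bound is free of $\rho$ but depends on $d$.

**(B3) Sign consistency.** De et al. [12] assumed that all component gradients lie in a common orthant and proved the rate $\mathcal O(T^{-1/4})$ for RMSProp. Theorem 2 of [1] extends this to Adam, with component gradients bounded by $\gamma$, with $\beta_1<\epsilon/(\epsilon+\gamma)$, and with $\alpha\propto T^{-1/2}$.

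Sign consistency implies strong growth. To our knowledge, (B2) and (B3) are the best available guarantees for such sums with fixed $\beta_1,\beta_2$. We remove their restrictions on $\beta_1$ and $\beta_2$, improve their rates, and show that the new bounds are tight.

**NOTE.** For deterministic Adam ($n=1$), the rate $\mathcal O(T^{-1/2})$ is already known [6, Section 5.3], [13]. Our contribution concerns the stochastic case.

## 2 Motivation & Contributions

Write
$$a_k=(1-\beta_1)\beta_1^k,\qquad b_k=(1-\beta_2)\beta_2^k\qquad(k\ge0)$$
for the weights in the two moving averages. Two observations guide the analysis.

First, if $n$ numbers have the same sign, none exceeds $n$ times their mean in absolute value. Sign consistency therefore gives
$$g_{t,i}^2\le n\,g_{t,i}\,\partial_i\mathcal L(w_t).\tag{1}$$
This lets the first-order gain absorb the second-order error on every sample path, so the step size need not shrink with $T$.

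Second, an isolated gradient entry of size $M$ moves its coordinate by a total of $\alpha\sum_k a_kM/(\rho+\sqrt{b_k}M)$. When $\beta_2>0$, this is sublinear in $M$. A gradient that arrives through rare large samples is thus only partly used. We show that this loss determines the complexity.

**Summary of contributions.**

1. A horizon-free step size with rate $\mathcal O(T^{-1/2})$ for all $\beta_1,\beta_2,\rho$, without bounded gradients (Theorem 1).
2. A dimension-free running time that remains valid for large $n$ and for approximate sign consistency (Theorem 2).
3. Lower bounds for the running time, the step size and the tolerated sign disagreement (Theorems 3 and 4).
4. The resulting exact exponents, which answer the question in [1, Remark 1] for the stochastic case (Corollary 1).

**Ideas taken from earlier work.** Comparing each term of the momentum with the gradient at the time it was sampled follows [4]. Removing the adaptive denominator by a Hölder-type inequality follows [17]. Our lower bounds use an idea of Drori and Shamir [16] for SGD: curvature along the noise can cancel the descent. They also draw on the chains and rare-sample oracles of [14, 15]. Theorem 4 is a quantitative form of the example of Reddi et al. [3]. A related slowdown caused by second-moment memory is studied in [18].

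## 3 Convergence Guarantees for Adam with a Fixed Step Size

### 3.1 Sufficient Conditions (SC)

Norms are Euclidean, and $|\cdot|$ acts coordinatewise. Let $g=\nabla\mathcal L_j(w)$ with $j$ uniform. Conditions 2–4 are required at every $w$.

1. Each $\mathcal L_j$ is differentiable, $\nabla\mathcal L$ is $K$-Lipschitz, and $\mathcal L(w_1)-\inf\mathcal L\le\Delta$, where $K,\Delta>0$.
2. $\mathbb E\|g-\nabla\mathcal L(w)\|^2\le\sigma^2$, where $\sigma\in[0,\infty]$.
3. Every entry of $g$ has absolute value at most $\gamma\in(0,\infty]$.
4. $\big\|\,\mathbb E|g|-|\mathbb Eg|\,\big\|\le\zeta$.

Taking $\sigma=\gamma=\infty$ removes conditions 2 and 3. We call $\zeta$ the *sign defect*. We have $\zeta=0$ exactly when no two component gradients have opposite signs in any coordinate. In particular, the sign condition of [1] implies $\zeta=0$.

**Theorem 1 (Adam converges with a horizon-free step size).** *Assume SC with $\zeta=0$, allowing $\sigma=\gamma=\infty$. Let $\beta_1,\beta_2\in[0,1)$ and $\rho>0$, and put*
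$$\alpha=\frac{(1-\beta_1)\rho}{3nK},\qquad \Gamma=\min\{\gamma,n\sqrt{2K\Delta}\},\qquad S=\frac{6nK\Delta}{1-\beta_1}\Big(1+\frac\Gamma\rho\Big).$$

*(a) For every index sequence, $\mathcal L(w_t)\le\mathcal L(w_1)$ for all $t$, and $\sum_{t\ge1}\langle\nabla\mathcal L(w_t),g_t\rangle\le S$.*

*(b) Under uniform sampling, $\sum_{t\ge1}\mathbb E\|\nabla\mathcal L(w_t)\|^2\le S$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{t\ge1}\|\nabla\mathcal L(w_t)\|^2\le2S+4nK\Delta\log(1/\delta).$$

*(c) Suppose instead that every index occurs in every $2n$ consecutive steps, as in cyclic order or random reshuffling. If each $\nabla\mathcal L_j$ is Lipschitz, then $\sum_{t\ge1}\|\nabla\mathcal L(w_t)\|^2<\infty$.*

**Remark 1.** Part (b) gives $\min_{t\le T}\mathbb E\|\nabla\mathcal L(w_t)\|\le\sqrt{S/T}$ for all $T$ at once. It also gives $\nabla\mathcal L(w_t)\to0$ almost surely.

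To state the sharp dependence on the problem parameters, fix $\epsilon>0$ and define
$$N=\min\Big\{n,\,1+\frac{\sigma^2}{\epsilon^2}\Big\},\qquad M=\min\{N\epsilon,\gamma\},\qquad \phi=\sum_{k\ge0}\frac{a_k\,\rho}{\rho+\epsilon+\sqrt{b_k}\,M},\tag{2}$$
$$B=\min\Big\{n,\,1+\frac{\sigma^2}{\epsilon^2\phi}\Big\},\qquad T_\epsilon=\frac{K\Delta B}{\epsilon^2\phi}.\tag{3}$$
Informally, $M$ is the largest sample size through which a gradient of size $\epsilon$ can arrive, and $\phi\in(0,1)$ is the fraction of such a sample that Adam uses. Note that $B\ge N\ge1$.

**Theorem 2 (Running time of stochastic Adam).** *Let $\beta_1,\beta_2\in[0,1)$, $\rho>0$ and $c=10^{-4}(1-\beta_2)$. Assume SC with $\zeta\le c\epsilon\phi$, and let $\epsilon^2\le K\Delta$. If*
$$\alpha=\frac{c(1-\beta_1)\rho}{KB}\qquad\text{and}\qquad T\ge\frac{T_\epsilon}{c^2(1-\beta_1)},$$
*then $\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(w_t)\|\le\epsilon$. This remains true if $n$ is replaced in (2) and (3) by any larger number.*

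**Remark 2.** The proofs of Theorems 1(a, b) and 2 do not use that the $n$ possible outputs of the oracle are gradient fields. They also cover, for example, a full gradient restricted to a random one of $n$ coordinate blocks and multiplied by $n$.

### 3.2 Analysis of the Constant Step Size

In the next two theorems, $C$ is a sufficiently large constant depending only on $\beta_1,\beta_2$. The parameters $n,\sigma,\rho$ are arbitrary, and we assume $C\epsilon^2\le K\Delta$ and $4\epsilon\le\gamma$.

**Theorem 3 (No constant step size does better).** *Suppose that $\epsilon\le\rho$ or $\beta_1^2<\beta_2$. For every $\alpha>0$ there is a sum of $n$ components satisfying SC with $\zeta=0$ on which, with probability at least $3/4$,*
$$\|\nabla\mathcal L(w_t)\|>\tfrac32\epsilon\qquad\text{for all }t\le T_\epsilon/C.$$
*If $\alpha>C\rho/(KB)$, then $T_\epsilon/C$ can be replaced by any prescribed finite horizon.*

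Thus $\rho/(KB)$ is the order of the largest step size that works on the whole class.

**Theorem 4 (The tolerated sign defect is sharp).** *Suppose that $\epsilon\le\rho$ and $\phi\le1/C$. There is a one-dimensional sum of $n$ components, with $\mathcal L$ convex, that satisfies SC with $\zeta=C\epsilon\phi$ and has the following property. For every $\alpha>0$, with probability at least $3/4$, $|\mathcal L'(w_t)|=2\epsilon$ for all $t$.*

### 3.3 The Resulting Rates

Define the *complexity* of a class of problems as the least $T$ for which some constant step size guarantees $\mathbb E\min_{t\le T}\|\nabla\mathcal L(w_t)\|\le\epsilon$ on the whole class, in every dimension.

**Corollary 1.** *Under the hypotheses of Theorem 3, the class SC with $\zeta=0$ has complexity $\Theta(T_\epsilon)$, with constants depending only on $\beta_1,\beta_2$. As $\epsilon\to0$ with the remaining parameters fixed, this gives the following orders.*

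| Components | Noise | Moment parameters | Complexity |
|---|---|---|---|
| fixed $n$ | $\sigma=\gamma=\infty$ | all | $nK\Delta\,\epsilon^{-2}$ |
| any number | $0<\sigma<\infty,\ \gamma<\infty$ | all | $\epsilon^{-4}$ |
| any number | $0<\sigma<\infty,\ \gamma=\infty$ | $\beta_1^2>\beta_2>0$ | $\epsilon^{-4-2\theta}$, where $\theta=\frac{2\log\beta_1}{\log\beta_2}$ |
| any number | $0<\sigma<\infty,\ \gamma=\infty$ | $\beta_1^2=\beta_2>0$ | $\epsilon^{-6}/\log^2(1/\epsilon)$ |
| any number | $0<\sigma<\infty,\ \gamma=\infty$ | $\beta_1^2<\beta_2$ | $\epsilon^{-6}$ |

**Remark 3.** For a given number of components, the exact rate is $T^{-1/2}$. The rate $T^{-1/4}$ of [1] is the exact rate uniformly in $n$, and it holds for every $\beta_1$. The last three rows show that this uniform rate fails if the bound on the component gradients is weakened to a variance bound.

## 4 Conclusion and Limitations

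On sign-consistent sums, Adam with a constant step size converges for every choice of moment parameters. Its worst-case complexity is $\Theta(T_\epsilon)$, attained by a step size of order $\rho/(KB)$.

**Limitations.** **(i)** The dependence of the constants on $\beta_1,\beta_2$ is not optimised, and we report no experiments. **(ii)** The examples in Theorem 3 depend on $\alpha$ and may have high dimension. **(iii)** When both $\epsilon>\rho$ and $\beta_1^2\ge\beta_2$, we prove only the upper bound. **(iv)** We assume a Lipschitz gradient, whereas [1] states only the upper quadratic bound that this implies.

## Appendix

**NOTE 1.** We write $\mu_t=\nabla\mathcal L(w_t)$, $D_t=\rho+\sqrt{v_t}$, $u_t=m_t/D_t$ and $h=1-\beta_2$. For $t\le0$ we set $g_t=u_t=0$ and $w_t=w_1$. The symbol $\mathbb E_t$ denotes expectation given $j_1,\dots,j_{t-1}$. Over a finite horizon, all expectations are finite sums.

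**NOTE 2.** Subadditivity of the square root and $1-\sqrt{\beta_2}\ge h/2$ give
$$D_{t,i}\le\rho+\sum_{l\ge0}\sqrt{b_l}\,|g_{t-l,i}|,\qquad\sum_l\sqrt{b_l}\le\frac2{\sqrt h},\qquad\sum_l l\sqrt{b_l}\le\frac4{h^{3/2}}.\tag{4}$$

### A Proofs of the Upper Bounds

Define
$$P_t=\sum_{k,i}a_k\frac{\mu_{t-k,i}\,g_{t-k,i}}{D_{t,i}},\qquad Q_t=\sum_{k,i}a_k\frac{g_{t-k,i}^2}{D_{t,i}}.$$

**Lemma 1.** *Under condition 1 of SC, every index sequence satisfies $\|u_t\|^2\le Q_t/\rho$ and, for all $T$ and $l\ge0$,*
$$\sum_{t=1}^T\|\mu_t-\mu_{t-l}\|^2\le\frac{K^2\alpha^2l^2}{\rho}\sum_{t=1}^TQ_t,\tag{5}$$
$$\mathcal L(w_{T+1})\le\mathcal L(w_1)-\alpha\sum_{t=1}^T\Big(P_t-\frac{3\alpha K}{2(1-\beta_1)\rho}Q_t\Big).\tag{6}$$

*Proof.* Since $\sum_ka_k=1$ and $D_{t,i}\ge\rho$, Jensen's inequality gives
$$\|u_t\|^2\le\sum_ka_k\|g_{t-k}/D_t\|^2\le Q_t/\rho.$$
Summing $\|\mu_t-\mu_{t-l}\|^2\le K^2\alpha^2l\sum_{s=t-l}^{t-1}\|u_s\|^2$ over $t$ proves (5).

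Next,
$$\langle\mu_t,u_t\rangle-P_t=\sum_ka_k\langle\mu_t-\mu_{t-k},\,g_{t-k}/D_t\rangle.$$
Apply Cauchy–Schwarz over $(t,k)$, then (5) and $\sum_ka_kk^2=\beta_1(1+\beta_1)/(1-\beta_1)^2$. This gives
$$\sum_{t=1}^T|\langle\mu_t,u_t\rangle-P_t|\le\frac{\sqrt{\beta_1(1+\beta_1)}}{1-\beta_1}\cdot\frac{K\alpha}{\rho}\sum_{t=1}^TQ_t.$$
Now sum $\mathcal L(w_{t+1})\le\mathcal L(w_t)-\alpha\langle\mu_t,u_t\rangle+K\alpha^2Q_t/(2\rho)$ over $t$. Inequality (6) follows because $\sqrt{\beta_1(1+\beta_1)}\le\beta_1+\frac12$ and $\frac12+\frac{\beta_1+1/2}{1-\beta_1}\le\frac{3}{2(1-\beta_1)}$. ∎

#### Proof of Theorem 1

**(a)** By (1), $0\le Q_t\le nP_t$. With the stated step size, (6) becomes
$$\mathcal L(w_{T+1})\le\mathcal L(w_1)-\frac\alpha2\sum_{t=1}^TP_t.$$
Hence the loss never exceeds its initial value, and $\sum_tP_t\le2\Delta/\alpha$. Smoothness gives $\|\mu_t\|^2\le2K(\mathcal L(w_t)-\inf\mathcal L)\le2K\Delta$. Therefore $|g_{t,i}|\le\Gamma$ and $D_{t,i}\le\rho+\Gamma$. All products $\mu_{t,i}g_{t,i}$ are non-negative, so exchanging the sums over $t$ and $k$ yields
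$$\sum_t\langle\mu_t,g_t\rangle\le(\rho+\Gamma)\sum_tP_t\le S.$$

**(b)** Put $Y_t=\langle\mu_t,g_t\rangle$. Since $\mathbb E_tY_t=\|\mu_t\|^2$, the first claim follows from (a).

Also $0\le Y_t\le L:=2nK\Delta$. As $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_te^{-Y_t/L}\le e^{-\|\mu_t\|^2/(2L)}$. Thus $\exp\big(\sum_{t\le T}(\|\mu_t\|^2/(2L)-Y_t/L)\big)$ is a supermartingale. By (a) and monotone convergence,
$$\mathbb E\exp\Big(\frac1{2L}\sum_{t\ge1}\|\mu_t\|^2\Big)\le e^{S/L}.$$
Markov's inequality gives the second claim.

**(c)** By (1) and (a), $\sum_t\|g_t\|^2\le nS$. By Lemma 1, $\sum_t\|u_t\|^2\le(n/\rho)\sum_tP_t<\infty$. If $K'$ is a common Lipschitz constant of the $\nabla\mathcal L_j$, then
$$\|\mu_t\|\le\frac1n\sum_j\|\nabla\mathcal L_j(w_t)\|\le\sum_{s=t}^{t+2n-1}\Big(\frac{\|g_s\|}n+K'\alpha\|u_s\|\Big).$$
The right side is square-summable in $t$. ∎

#### Proof of Theorem 2

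Write $\overline Y=\frac1T\sum_{t=1}^T\mathbb EY_t$, and let $G=\overline{\|\mu\|}$. Suppose that $G>\epsilon$, and put $Z=\epsilon\phi G/\rho$. Let $P_t^+$ be $P_t$ with each product $\mu_{t-k,i}g_{t-k,i}$ replaced by its absolute value. We derive incompatible upper and lower bounds on $\overline{P^+}$.

Let $\hat\mu_t=\mathbb E_t|g_t|$. We have
$$\hat\mu_t\ge|\mu_t|,\qquad\big\|\hat\mu_t-|\mu_t|\big\|\le\zeta\le\epsilon<G,\qquad|g_t|\le n\hat\mu_t.$$
The number $n$ enters only through the last inequality, so any larger number can be used in its place.

**Upper bound on $\overline{P^+}$.** Observe that
$$\mathbb E_t\sum_i\big(|\mu_{t,i}g_{t,i}|-\mu_{t,i}g_{t,i}\big)=\big\langle|\mu_t|,\hat\mu_t-|\mu_t|\big\rangle\le\zeta\|\mu_t\|.$$
The summands are non-negative and all denominators are at least $\rho$. Hence
$$\overline{P^+}\le\overline P+\zeta G/\rho\le\overline P+cZ.\tag{7}$$

We claim that
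$$\overline Q\le2B\big(\overline{P^+}+Z\big).\tag{8}$$
If $B=n$, use $g^2\le n|\mu g|+n(\hat\mu-|\mu|)|g|$ in each coordinate. This gives
$$\overline Q\le n\overline{P^+}+n\zeta(G+\zeta)/\rho\le n\big(\overline{P^+}+2Z\big).$$
Otherwise $\sigma^2\le B\epsilon^2\phi\le B\rho Z$, and $g^2\le2|\mu g|+(g-\mu)^2$ gives $\overline Q\le2\overline{P^+}+BZ$. This proves (8).

By (6) and the choices of $\alpha$ and $T$,
$$\overline P\le\frac{\Delta}{\alpha T}+\frac{3c}{2B}\overline Q\le cZ+3c\big(\overline{P^+}+Z\big).$$
Together with (7) and (8), this yields
$$\overline{P^+}\le6cZ,\qquad\overline Q\le4BZ.\tag{9}$$
Define $\delta_l\ge0$ by $\delta_l^2=\frac1T\sum_{t=1}^T\mathbb E\|\mu_t-\mu_{t-l}\|^2$. From (5), (9), $N\le B$ and $\epsilon<G$, we get
$$\sqrt N\,\delta_l\le2c(1-\beta_1)\,l\sqrt\phi\,G.\tag{10}$$

**Lower bound on $\overline{P^+}$.** Set
$$\lambda_s=\max\{\|\mu_s\|,\epsilon\},\qquad z_s=\mu_s/\lambda_s,\qquad\omega_{s,i}=|z_{s,i}g_{s,i}|/\lambda_s.$$
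Then $\|z_s\|\le1$ and $\|\hat\mu_s\|\le2\lambda_s$. Also, $\mathbb E_s\|g_s\|^2$ is at most $n\|\hat\mu_s\|^2$ and at most $\|\mu_s\|^2+\sigma^2$. It follows that
$$\mathbb E_s\sum_i\omega_{s,i}\le2,\qquad\sum_i\omega_{s,i}\le\frac{\|g_s\|}{\lambda_s},\qquad\mathbb E_s\frac{\|g_s\|^2}{\lambda_s^2}\le4N.\tag{11}$$

Let $k_0=2/((1-\beta_1)\sqrt\phi)$. Since $T\ge1/(c^2(1-\beta_1)\phi)$, we have $k_0\le T/2$. Fix an integer $0\le k\le k_0$, and abbreviate
$$[Y]_k=\frac1T\sum_{s=1}^{T-k}\mathbb E\sum_i\omega_{s,i}Y_{s,i}.$$
The terms of $\overline{P^+}$ with lag $k$ sum to $a_k[\lambda_s^2/D_{s+k,i}]_k$. By Cauchy–Schwarz,
$$\big[\lambda_s^2/D_{s+k,i}\big]_k\ge\frac{[\lambda_s]_k^2}{[D_{s+k,i}]_k}.\tag{12}$$

*The numerator.* Let $G_k=\frac1T\sum_{s=1}^{T-k}\mathbb E\|\mu_s\|$. Comparing $\mu_t$ with $\mu_{t-k}$ for $T-k<t\le T$ gives $G\le2G_k+\delta_k$. By (10), $\delta_k\le4cG\le G/4$, so $G_k\ge3G/8$. Moreover,
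$$\mathbb E_s\sum_i\omega_{s,i}\lambda_s\ge\|\mu_s\|^2/\lambda_s\ge\|\mu_s\|-\epsilon/4.$$
Therefore $[\lambda_s]_k\ge G/8$.

*The denominator.* By (4), we must bound $[\,|g_{r,i}|\,]_k$ with $r=s+k-l$, for each $l\ge0$. Terms with $r\le0$ vanish.

- **Case $r=s$.** We have $\sum_i\omega_{s,i}|g_{s,i}|\le\|g_s\|^2/\lambda_s$. By (11), the term is at most $4N(G+\epsilon)\le8NG$. It is also at most $2\gamma$. Hence it is at most $8MG/\epsilon$.

- **Case $r>s$.** Conditioning at time $r$ replaces $|g_{r,i}|$ by $\hat\mu_{r,i}\le\|\mu_s\|+\zeta+\|\mu_r-\mu_s\|$. Here $r\le T$. By (11) and Cauchy–Schwarz, the term is at most $4G+2\sqrt N\delta_{k-l}$.

- **Case $r<s$.** We have $\mathbb E_s\omega_{s,i}\le2|z_{s,i}|$. The identity $z_s-z_r=\big(\mu_s-\mu_r+(\lambda_r-\lambda_s)z_s\big)/\lambda_r$ gives $\|z_s-z_r\|\le2\|\mu_s-\mu_r\|/\lambda_r$. Thus
$$\mathbb E\sum_i\omega_{s,i}|g_{r,i}|\le2\,\mathbb E\big\langle|z_r|,\hat\mu_r\big\rangle+4\,\mathbb E\Big[\|\mu_s-\mu_r\|\frac{\|g_r\|}{\lambda_r}\Big].$$
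By (11) and Cauchy–Schwarz, the term is at most $4G+8\sqrt N\delta_{l-k}$.

By (10) and $k\le k_0$, each term with $l\ne k$ is at most $(4+32c+16cl)G$. Using (4) and $c=10^{-4}h$, we obtain
$$[D_{s+k,i}]_k\le2\rho+\frac{8\sqrt{b_k}MG}{\epsilon}+\frac{9G}{\sqrt h}\le\frac{9G}{\epsilon\sqrt h}\big(\rho+\epsilon+\sqrt{b_k}M\big).$$

*Summing over the lags.* We have $\sum_{k>k_0}a_k\le\beta_1^{k_0}\le e^{-2/\sqrt\phi}\le\phi/2$. The indices $k\le k_0$ therefore contribute at least half of the series (2) for $\phi$. By (12),
$$\overline{P^+}\ge\frac{G^2}{64}\cdot\frac{\epsilon\sqrt h}{9G}\cdot\frac{\phi}{2\rho}=\frac{\sqrt h}{1152}Z>6cZ.$$
This contradicts (9), so $G\le\epsilon$. ∎

### B Proofs of the Lower Bounds

Put $\eta=\alpha/\rho$. All examples start at the origin, and all constants depend only on $\beta_1,\beta_2$.

#### Proof of Theorem 3

**Reduction.** Our examples have variables $(x,y)$, with $x$ scalar, and their component gradients are bounded and continuous. Replace each coordinate $y_i$ by $r^{-1/2}\sum_{l=1}^ry_{i,l}$. This preserves conditions 1 and 2, the property $\zeta=0$, and gradient norms. It divides the gradient entries in $y$ by $\sqrt r$, so they satisfy condition 3 for large $r$.

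In terms of the original variable $y$, Adam now performs
$$y_{t+1}=y_t-\frac{\alpha m_t}{\rho+\sqrt{v_t/r}}.$$
As $r\to\infty$, this becomes the heavy-ball update $y_{t+1}=y_t-\eta m_t$. Over a fixed horizon there are finitely many index sequences, and for each of them the iterates are continuous in $r^{-1/2}$.

We may therefore let $x$ follow Adam and $y$ follow the heavy-ball update. It suffices to check condition 3 in $x$ only, and to keep the gradient norm at least $2\epsilon$ with probability at least $3/4$.

By the same continuity, we may afterwards replace $\mathcal L_j$ by $(1-\varsigma)\mathcal L_j+\varsigma\mathcal L$ for a small $\varsigma>0$. The examples then also meet the convention of [1], in which zero counts as positive.

**A slope seen through rare samples.** Let $A=\max\{1,M/(20\epsilon)\}\le n$ and $\bar\xi=n/\lceil n/A\rceil$, so that $\max\{1,A/2\}\le\bar\xi\le A$. Put $\xi_j=\bar\xi$ for $j\le\lceil n/A\rceil$, and $\xi_j=0$ otherwise. For uniform $j$,
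$$\mathbb E\xi_j=1,\qquad\operatorname{Var}\xi_j=\bar\xi-1\le\frac{\sigma^2}{20\epsilon^2},\qquad\frac M{20}\le2\epsilon\bar\xi\le\frac\gamma2.\tag{13}$$
Sample means form a reverse martingale. By Doob's maximal inequality, the event
$$\mathcal G=\Big\{\sum_{s=1}^t\xi_{j_s}\le4t\text{ for all }t\Big\}$$
has probability at least $3/4$.

Define a convex ramp by $\mathcal R(0)=0$ and $\mathcal R'(z)=\min\{1,\max\{0,2+2z/\Delta\}\}$. Its derivative is $(2/\Delta)$-Lipschitz and equals one for $z\ge-\Delta/2$. Its infimum is $-3\Delta/4$.

Let $\phi^+=\sum_ka_k\rho/(\rho+\sqrt{b_k}M)$. If $\epsilon\le\rho$, then $\phi^+\le2\phi$. If $\beta_1^2<\beta_2$, then $\sum_ka_k/\sqrt{b_k}<\infty$, and $M\ge\epsilon$ gives
$$\phi^+\le\frac{\rho}{\rho+M}\sum_k\frac{a_k}{\sqrt{b_k}},\qquad\phi\ge\frac{\rho}{2(\rho+M)}.$$
In both cases there is $C_0\ge1$ with $320\phi^+\le C_0\phi$. Put $\kappa=C_0\eta\epsilon^2\phi$.

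Suppose the sampled derivatives in $x$ equal $-2\epsilon\xi_{j_s}$ for $s\le t$. By (13), the denominator $k$ steps after a non-zero sample is at least $(\rho+\sqrt{b_k}M)/20$. Adding the displacements caused by the individual samples gives, on $\mathcal G$,
$$2\epsilon x_{t+1}\le80\eta\epsilon^2\phi^+\sum_{s=1}^t\xi_{j_s}\le\kappa t.\tag{14}$$

**Constants.** Take $q,f,\psi,\Lambda$ from Lemma 2, which is stated after this proof. Fix a smooth function $\chi$ supported in $(-1,1)$ with $\chi'(0)=1$. Set
$$C_2=\max\Big\{2+4\Lambda,\ \frac{2\|\chi''\|_\infty}{1-\beta_1}\Big\},\qquad C_1=16C_2C_0^2\Lambda^4.$$

**Small steps: $\eta\le C_1/(KB)$.** Take $\mathcal L_j(x)=\xi_j\mathcal R(-2\epsilon x)$. Then SC holds with $\zeta=0$, by (13) and $8\epsilon^2/\Delta\le K$. On $\mathcal G$, induction with (14) shows that $|\mathcal L'(x_t)|=2\epsilon$ for all $t\le\Delta/(2\kappa)$. This horizon is at least $T_\epsilon/(2C_0C_1)$.

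**Large steps: $\eta\ge C_2/K$.** Let $R=C_2(1-\beta_1)\epsilon/K$ and $\bar y_t=2\epsilon\eta\sum_{s=1}^{t-1}(1-\beta_1^s)$. These points are at least $2R$ apart. Take all components equal to
$$\mathcal L(y)=-2\epsilon R\sum_{t\ge1}\chi\big((y-\bar y_t)/R\big).$$
The summands have disjoint supports, so $|\mathcal L''|\le K$. The oscillation of $\mathcal L$ is $\mathcal O(\epsilon^2/K)$, which is at most $\Delta$ for large $C$. Since $\mathcal L'(\bar y_t)=-2\epsilon$, the heavy-ball iterates are exactly the points $\bar y_t$. The gradient norm is $2\epsilon$ for all $t$.

**Intermediate steps: $C_1/(KB)<\eta<C_2/K$.** We add variables whose motion raises the loss as fast as the motion of $x$ lowers it. Put
$$J=\Big\lceil\frac{C_2}{K\eta}\Big\rceil,\qquad\tau=C_0\Lambda\epsilon\sqrt{\phi J},\qquad\ell=\eta\tau.$$
Then $C_2/K\le\eta J\le2C_2/K$ and $J\le2C_2B/C_1\le n$. Also $B>C_1/C_2\ge2$, so (3) implies $\epsilon^2\phi B\le2\sigma^2$.

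Let $y=(y^{(0)},\dots,y^{(J-1)})$ have $J$ blocks in $\mathbb R^q$, and define
$$H(y)=\kappa\sum_{p=0}^{J-1}\psi\big(y^{(p)}/\ell\big),\qquad\mathcal L_j(x,y)=\xi_j\,\mathcal R\big(H(y)-2\epsilon x\big)+\tau\ell\,f\big(y^{(j\bmod J)}/\ell\big).$$
Our choices give
$$\|\nabla H\|\le\frac{\kappa\Lambda\sqrt J}{\ell}\le\epsilon,\qquad\|\nabla^2H\|\le\frac{\kappa\Lambda}{\ell^2}\le\frac1{\eta J}.$$
We now check SC for large $C$.

- *Smoothness.* Each block appears in the $f$-term for at most a fraction $2/J$ of the indices. The Lipschitz constant of $\nabla\mathcal L$ is therefore at most $10\epsilon^2/\Delta+(1+2\Lambda)/(\eta J)\le K$.
- *Initial gap.* Since $H(0)=0$, the gap is at most $3\Delta/4+2\Lambda\tau\ell$. Here $2\Lambda\tau\ell\le4C_2C_0^2\Lambda^3\epsilon^2/K\le\Delta/4$.
- *Variance.* By (13), the gradient of the ramp term has variance at most $5\epsilon^2\operatorname{Var}\xi_j\le\sigma^2/4$. That of the $f$-term has variance at most $\Lambda^2\tau^2\le\epsilon^2\phi B/8\le\sigma^2/4$. Their sum has variance at most $\sigma^2$.
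- *Entries.* By (13), $|\partial_x\mathcal L_j|\le\gamma$.
- *Signs.* All derivatives in $x$ are non-positive. A derivative in $y^{(p)}_i$ is a non-negative combination of $\partial_i\psi$ and $\partial_if$ at $y^{(p)}/\ell$. At most one of these is non-zero, so $\zeta=0$.

Apply Lemma 2 to each rescaled block $y^{(p)}/\ell$, with $\iota_t=1$ exactly when $j_t\equiv p\pmod J$. By induction, $\nabla H(y_t)=0$, so the ramp term never affects $y$. Exactly one block is selected at each step, so $H(y_{t+1})=\kappa t$.

On $\mathcal G$, induction with (14) now gives $H(y_t)-2\epsilon x_t\ge0$ for all $t$. Hence $|\partial_x\mathcal L(x_t,y_t)|=2\epsilon$ for all $t$.

The last two cases cover every $\eta>C_1/(KB)$ and work for any horizon. This proves both claims. ∎

**Lemma 2.** *For each $\beta_1\in[0,1)$ there are $q\ge2$, $\Lambda\ge1$ and smooth $f,\psi:\mathbb R^q\to\mathbb R$ with the following properties.*

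*(i) The quantities $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$, $\|\nabla\psi\|$, $\|\nabla^2\psi\|$ are at most $\Lambda$, and $\partial_if\cdot\partial_i\psi\equiv0$ for each $i$.*

*(ii) For every sequence $\iota_t\in\{0,1\}$, the recursion*
$$y_1=m_0=0,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)\iota_t\nabla f(y_t),\qquad y_{t+1}=y_t-m_t$$
*satisfies $\nabla\psi(y_t)=0$ and $\psi(y_t)=\sum_{s<t}\iota_s$ for all $t$.*

*Proof.* Choose $q\ge2$ with $\vartheta:=\beta_1/(1-\beta_1^q)<1$, and let $I_k=[k-\vartheta,k]$ for $k\in\mathbb Z$. Take disjoint closed intervals $U,V\subset(0,1-\vartheta)$ of positive length.

Let $S_U,S_V$ be smooth functions that equal $k$ on $I_k$ and have 1-periodic derivatives supported in $U+\mathbb Z$ and $V+\mathbb Z$ respectively. Let $W$ be smooth and 1-periodic, with $W'=1$ on every $I_k$ and $W'=0$ on $V+\mathbb Z$. Such a function exists because $W'$ can be adjusted on $U$ to have mean zero.

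Write $k_i=S_U(y_i)$ for $1\le i\le q$, and $k_0=k_q+1$. Define
$$\psi(y)=\sum_{i=1}^qS_V(y_i),\qquad f(y)=-\sum_{i=1}^qW(y_i)\sin^2\Big(\frac\pi2(k_{i-1}-k_i)\Big).$$
The bounds in (i) follow from periodicity. If $\partial_i\psi\ne0$, then $y_i\in V+\mathbb Z$. There $W'=S_U'=0$, so $\partial_if=0$.

Call a time $s$ with $\iota_s=1$ a *kick*. We show by induction that successive kicks have gradients $-e_1,-e_2,\dots,-e_q,-e_1,\dots$ in cyclic order. Suppose this holds before time $t$.

A kick at time $s<t$ has moved its coordinate by $1-\beta_1^{t-s}$. Kicks of the same coordinate are at least $q$ steps apart, so their values of $\beta_1^{t-s}$ sum to at most $\vartheta$. A coordinate that has been kicked $k$ times therefore lies in $I_k$. This gives $\nabla\psi(y_t)=0$ and $\psi(y_t)=\sum_{s<t}\iota_s$.

It also shows that $k_i$ is the number of kicks of coordinate $i$. Hence $k_{i-1}-k_i$ equals one for the next coordinate in cyclic order, and zero for the others. Since $S_U'=0$ and $W'=1$ on each $I_k$, we get $\nabla f(y_t)=-e_i$ for that coordinate. This completes the induction. ∎

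#### Proof of Theorem 4

Keep the notation above, and let $\nu=19C_0\phi/((1-\beta_1)\sqrt h)$. For large $C$ we have $\nu\le1$. Take
$$\mathcal L_j(x)=\big((1+\nu)\xi_j-\nu\big)\,\mathcal R(-2\epsilon x).$$
The average is the convex function $\mathcal R(-2\epsilon x)$, which satisfies condition 1. By (13), the variance is at most $16\epsilon^2\operatorname{Var}\xi_j\le\sigma^2$, and the derivatives are at most $4\epsilon\bar\xi\le\gamma$ in absolute value. The sign defect is at most $4\epsilon\nu\le C\epsilon\phi$.

We show by induction that $x_t\le0$ for all $t$ on $\mathcal G$. If this holds up to time $t$, then for $s\le t$,
$$g_s=-2\epsilon(1+\nu)\xi_{j_s}+2\epsilon\nu.$$
When $\xi_{j_s}\ne0$ we still have $|g_s|\ge M/20$. As in (14), the first summand contributes at most $2\kappa t$ to $2\epsilon x_{t+1}$.

The second summand contributes at most $-4\alpha\epsilon^2\nu(1-\beta_1)\sum_{s\le t}1/D_s$. On $\mathcal G$ we have $\sum_{s\le t}|g_s|\le18\epsilon t$. By (4) and $\epsilon\le\rho$, it follows that $\sum_{s\le t}D_s\le37\rho t/\sqrt h$. Cauchy–Schwarz then gives $\sum_{s\le t}1/D_s\ge t\sqrt h/(37\rho)$. Therefore
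$$2\epsilon x_{t+1}\le2\kappa t-\tfrac4{37}\,\eta\epsilon^2\nu(1-\beta_1)\sqrt h\,t\le0.$$
Thus $|\mathcal L'(x_t)|=2\epsilon$ for all $t$ on $\mathcal G$. ∎

#### Proof of Corollary 1

The order $\Theta(T_\epsilon)$ follows from Theorems 2 and 3, since $\frac34\cdot\frac32>1$.

In the first row, $B=n$. Once $\epsilon\le\rho/n$, we have $M\le\rho$ and hence $\phi\ge1/3$.

In the other rows, the quantities (2) and (3) do not depend on $n$ once $n$ is large. Theorem 2 with such a value applies to every number of components, and Theorem 3 matches it. As $\epsilon\to0$, this gives the order $K\Delta\sigma^2/(\epsilon^4\phi^2)$.

If $\gamma<\infty$, then $\phi\ge\rho/(\rho+\epsilon+\gamma)$, which gives the second row.

If $\gamma=\infty$, put $X=M/\rho\asymp1/\epsilon$ and $k^*=\lceil2\log X/\log(1/\beta_2)\rceil$. Splitting the series (2) at $k^*$ gives
$$\phi\asymp\frac1X\sum_{k<k^*}\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^k+\beta_1^{k^*}.$$
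This is of order $X^{-\theta}$ if $\beta_1^2>\beta_2$, of order $X^{-1}\log X$ if $\beta_1^2=\beta_2$, and of order $X^{-1}$ if $\beta_1^2<\beta_2$. The last three rows follow. ∎
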